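# Monte Carlo Methods for Mean-Risk Optimization with a Data-Dependent Sample Size: Exponential Convergence without Exponential Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sample average approximation (SAA) is a standard method for minimizing the variance of a random function under expected value constraints. Xu and Zhang showed that its optimal solutions converge at an exponential rate when the data have light tails. We remove the light-tail hypothesis, without altering the SAA problem, by measuring the rate in an effective sample size computed from the data.

We assume a compact decision set, continuous data, and an optimal solution that is a limit of strictly feasible points. The sampling is stationary and ergodic and satisfies a Hoeffding inequality for bounded functions. For the tails, $\mathbb E[\kappa\log\kappa]<\infty$ suffices, where $\kappa$ is a known envelope of the squared return and the constraint functions. Sampling until the effective size reaches $N$ takes asymptotically $CN$ observations, with $C$ depending on the distribution, and the failure probability is at most $c(\epsilon)e^{-\beta(\epsilon)N}$. The rule needs neither the accuracy $\epsilon$ nor a bound on any moment.

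For iid sampling we obtain upper and lower large deviation bounds. Under a well-posedness condition they coincide, apart from countably many accuracies, and no consistent procedure with the same asymptotic expected costs does better. A two-asset example shows that the data-dependent sample size is necessary, and that finite second moments alone are not enough.

**Key words.** Variance minimization, sample average approximation, heavy tails, stopping rule, exponential convergence.

## 1 Introduction

Mean-variance models are defined as soon as returns have two moments, and financial returns often have only a few more. The exponential convergence theory for solving these models from samples asks for much lighter tails. This paper narrows the gap by letting the data decide how many observations to use.

We study the problem

$$\min_{x\in X}\ \mathrm{Var}[f(x,\xi)]\quad\text{s.t.}\quad \mathbb E[g(x,\xi)]\le 0, \tag{1.1}$$

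where $X\subset\mathbb R^q$, the random vector $\xi$ has an unknown law $P$ on a closed set $\Xi\subset\mathbb R^k$, $f$ is real valued and $g$ takes values in $\mathbb R^m$. Its set of optimal solutions is $X^*$. The sample average approximation (SAA) based on $\xi^1,\dots,\xi^n$ is

$$\min_{x\in X}\ \frac1{n-1}\sum_{i=1}^n\Big(f(x,\xi^i)-\frac1n\sum_{j=1}^nf(x,\xi^j)\Big)^2\quad\text{s.t.}\quad\frac1n\sum_{i=1}^ng(x,\xi^i)\le0. \tag{1.2}$$

Following work on expected value objectives [6, 14, 22], Xu and Zhang [24, Theorem 3.2] showed that optimal solutions $x^n$ of (1.2) satisfy

$$\mathrm{Prob}\{d(x^n,X^*)\ge\epsilon\}\le c(\epsilon)e^{-\beta(\epsilon)n}. \tag{1.3}$$

They assume smoothness, second order conditions, a constraint qualification, and finite moment generating functions for $f$, $f^2$ and $g$. The condition on $f^2$ means that the return is sub-Gaussian.

Later work on heavier tails follows two lines. The first keeps SAA. Oliveira and Thompson [18] allow stochastic constraints and prove exponential inequalities whose error terms contain empirical moments. Controlling these moments at a fixed sample size costs a polynomially small probability. Lacker [15] also obtains polynomial rates, and examples in [2, 17] show that polynomial behavior does occur.

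The second line replaces SAA by a robust procedure, such as the tournament of Bartl and Mendelson [2] for convex problems, the estimators of Devroye et al. [11], or the ensembles of Qian et al. [19]. These give exponential bounds at a prescribed accuracy once an input, such as a variance bound or a block size, has been matched to the law.

We keep (1.2) and attach to it an observable *effective sample size*. It equals $n$ unless an empirical moment is large, and it is asymptotically proportional to $n$. Our results differ from the earlier ones in three ways.

(a) The bound (1.3) holds with $n$ replaced by the effective sample size (Theorem 3.2). We need a compact $X$, continuous data, a strict feasibility condition, slightly more than the moments that define (1.1), and sampling that satisfies Assumption 3.1. One rule serves every accuracy and every law in a moment class, with no bound on the moment. We know of no earlier method for (1.1) with this property.

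(b) For iid sampling and well-posed problems we find the exact exponent, apart from countably many accuracies. It is optimal among consistent procedures with the same asymptotic expected costs (Theorem 3.3). With slightly more than fourth moments and a differentiable solution map, it has the Gaussian value, including the constant, as $\epsilon\downarrow0$ (Theorem 3.4).

(c) In a two-asset problem with heavy tails, no consistent estimator with a deterministic sample size converges exponentially. Moreover, no sequential procedure of linear cost does so for all laws with finite variance (Proposition 5.1).

Several ideas come from earlier work. Stopping according to an empirical moment goes back to Chow and Robbins [5]. Bayraksan and Morton [3] use sequential sampling to bound optimality gaps with asymptotically valid confidence. That empirical moments can replace exponential moments is the principle of self-normalized large deviations [20], and it also underlies [18]. Gains in error exponents from random sample sizes are known in hypothesis testing [4, 16].

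The results have limits. The sample size is random, and its upper tail is not exponentially small. The constants depend on $P$, so we obtain no distribution-free confidence level; Glynn and Juneja [12] show that such a level is unattainable at comparable cost in related selection problems. We do not recover the dimension dependence of [2], and we do not treat quasi-Monte Carlo sampling.

Section 2 defines the effective sample size and computes its cost. Section 3 contains the convergence analysis. Section 4 treats portfolio selection with taxes, and Section 5 gives the examples.

We write $Qh=\int h\,dQ$, and $L_n$ is the empirical law of $\xi^1,\dots,\xi^n$. The relative entropy is $\mathrm{KL}(Q\|P)$, and $d(x,D)$ is the distance from $x$ to a set $D$. The symbols $\mathrm{Prob}_Q$ and $\mathbb E_Q$ refer to iid sampling from $Q$. Throughout, $N\ge2$ is an integer.

## 2 Effective sample size

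### 2.1 Reformulation

Put $F=(f,f^2,g)$, with values in $\mathbb R^l$. Further components may be appended to $F$, provided the following assumption still holds.

**Assumption 2.1** *The set $X$ is nonempty and compact, and $F$ is continuous on $X\times\Xi$. A continuous function $\kappa:\Xi\to[1,\infty)$ is given with $|F_i(x,\xi)|\le\kappa(\xi)$ for all $i,x,\xi$.*

The envelope $\kappa$ is determined from the model and does not involve $P$. If $Q\kappa<\infty$, the *profile* of $Q$ is the function $\Phi(Q):x\mapsto QF(x,\cdot)$. It belongs to $C(X;\mathbb R^l)$, which we equip with the norm $\|\pi\|=\max_{x,i}|\pi_i(x)|$.

Every $\pi$ in this space defines a problem

$$\min_{x\in X}\ \pi_2(x)-\pi_1(x)^2\quad\text{s.t.}\quad\pi_i(x)\le0,\quad i=3,\dots,m+2. \tag{2.4}$$

The profile $\Phi(P)$ gives (1.1), and $\Phi(L_n)$ gives a problem with the same solutions as (1.2). Let $X^*(Q)$ be the solution set for $\Phi(Q)$. We call $Q$ *stable* if some point of $X^*(Q)$ is a limit of points of $X$ at which all the constraints hold strictly.

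**Assumption 2.2** *The law $P$ is stable.*

**Remark 2.1** For a feasible problem this follows from the constraint qualification of [24], where $X$ is convex and $G=\mathbb E[g(\cdot,\xi)]$ is differentiable. Indeed, suppose there is no nonzero abnormal multiplier at $x^*\in X^*$. Separation then gives $y\in X$ with $\nabla G_i(x^*)^T(y-x^*)<0$ for every active $i$. Hence $x^*+s(y-x^*)$ is strictly feasible for small $s>0$.

Finitely many averages control a profile, by the usual bracketing argument.

**Lemma 2.1** *Let Assumption 2.1 hold, let $Q\kappa<\infty$ and let $t>0$. There is a finite family $\mathcal H$ of continuous functions with $|h|\le\kappa$ such that, whenever $Q'\kappa<\infty$,*

$$\|\Phi(Q')-\Phi(Q)\|\le t+3\max_{h\in\mathcal H}|Q'h-Qh|.$$

**Proof.** Let $\omega(\xi)$ be the maximum of $|F_i(x,\xi)-F_i(y,\xi)|$ over all $i$ and all $x,y\in X$ with $\|x-y\|\le\delta$. This function is continuous, is at most $2\kappa$, and tends to zero pointwise as $\delta\downarrow0$. Fix $\delta$ with $Q\omega\le t/2$.

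Let $\mathcal H$ consist of $\omega/2$ and the functions $F_i(x,\cdot)$, with $x$ in a finite $\delta$-net of $X$. If $D$ denotes the maximum in the statement, then

$$\|\Phi(Q')-\Phi(Q)\|\le D+Q'\omega+Q\omega\le3D+2Q\omega.\qquad∎$$

### 2.2 The stopping rule

Choose a continuous, nondecreasing, unbounded function $\psi:[1,\infty)\to[1,\infty)$. Choose also a continuous, strictly increasing, unbounded function $b:[1,\infty)\to(0,\infty)$ with

$$b(s)/\psi(s^{1/4})\to0\qquad(s\to\infty). \tag{2.5}$$

Such a $b$ exists for every $\psi$, for instance $b(s)=(2-1/s)\psi(s^{1/4})^{1/2}$. We use two choices in particular, each with an arbitrary $B>0$:

- the *logarithmic rule*, $\psi(z)=1+\log z$ and $b(s)=B\sqrt{1+\log s}$;
- the *power rule*, $\psi(z)=z^{p-1}$ and $b(s)=Bs^\gamma$, where $p>1$ and $0<\gamma<(p-1)/4$.

Put $w=\kappa\,\psi(\kappa)$ and $\mathcal P_w=\{Q:Qw<\infty\}$. For $Q\in\mathcal P_w$ define

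$$C(Q)=\min\{s\ge1:\ Qw\le b(s)\}.$$

This is a continuous nondecreasing function of $Qw$. The *effective sample size* of $\xi^1,\dots,\xi^n$ is $n/C(L_n)$. The sample sizes at which it is at least $N$, and the first of them, are

$$\mathcal T_N=\{n\ge N:\ L_nw\le b(n/N)\},\qquad\tau_N=\min\mathcal T_N. \tag{2.6}$$

No observation is discarded or reweighted. After an extreme observation, sampling continues until its influence has been diluted.

**Proposition 2.1** *Let $P\in\mathcal P_w$.*

(i) *If the sample is stationary and ergodic with marginal law $P$, then $\tau_N<\infty$ and $\tau_N/N\to C(P)$ w.p.1.*

(ii) *If it is iid, then $\mathbb E\tau_N<\infty$ and $\mathbb E\tau_N/N\to C(P)$.*

(iii) *If it is iid, $Pw<b(1)$ and $Pw^2<\infty$, then $\mathbb E\tau_N-N\to0$.*

**Proof.** Part (i). By the ergodic theorem, $\sup_{n\ge N}|L_nw-Pw|\to0$ w.p.1. The claim follows because $b(s)>Pw$ for $s>C(P)$, while $b(s)<Pw$ for $1\le s<C(P)$.

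Part (ii). Take $s\ge1$ with $c:=b(s)>Pw$. Put

$$n_0=\lceil sN\rceil,\qquad S_n=\sum_{i\le n}(w(\xi^i)-c),\qquad\nu=\min\{n\ge n_0:S_n\le0\}.$$

Then $\tau_N\le\nu$. If $S_{n_0}\le0$, then $\nu=n_0$. Otherwise $S_{\nu\wedge n}\ge-c$ for all $n\ge n_0$, since the increments are at least $-c$. Optional stopping at $\nu\wedge n$ and monotone convergence give

$$(c-Pw)\,\mathbb E[\nu-n_0]\le\mathbb E[(S_{n_0}+c);\ S_{n_0}>0]. \tag{2.7}$$

Let $Z_n=n(L_nw-Pw)$. The right side of (2.7) is at most $\mathbb E|Z_{n_0}|+c$, which is $o(N)$. Thus $\limsup\mathbb E\tau_N/N\le s$. Let $s\downarrow C(P)$, and use (i) and Fatou's lemma for the lower bound.

Part (iii). We may take $s=1$ in (2.7). The event $\{S_N>0\}=\{Z_N>(c-Pw)N\}$ has probability tending to zero. On it, $S_N\le Z_N^2/((c-Pw)N)$. Since $Z_N^2/N$ is uniformly integrable, the right side of (2.7) tends to zero. ∎

In case (iii) the expected number of additional observations tends to zero. If $b(1)$ is chosen too small, the cost rises by the factor $C(P)$, which may be large, but the results below remain valid.

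## 3 Convergence analysis

Our condition on the sampling concerns bounded functions only, so it places no restriction on the tails of $P$.

**Assumption 3.1** *The sequence $(\xi^i)$ is stationary and ergodic with marginal law $P$. There are $A,a>0$ such that, for all $n\ge1$, $t>0$ and continuous $h:\Xi\to[0,1]$,*

$$\mathrm{Prob}\{|L_nh-Ph|>t\}\le Ae^{-ant^2}.$$

This holds for iid sequences and for stationary sequences with a finite range of dependence [13]. It also holds for functions of a stationary, irreducible, aperiodic, geometrically ergodic Markov chain [7]. The constants $A$ and $a$ need not be known.

We first prove uniform exponential convergence.

**Theorem 3.1** *Let Assumptions 2.1 and 3.1 hold, and let $P\in\mathcal P_w$ and $0<t\le1$. Let $M$ be the size of the family given by Lemma 2.1 for $P$ and $t$. There is $K\ge1$ with*

$$\max\{b(s),Pw\}\le t\,\psi(Ks^{1/4})\qquad\text{for all }s\ge1. \tag{3.8}$$

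*For any such $K$, with $\beta=at^2/(4K^2)$, and for every $N$,*

$$\mathrm{Prob}\{\|\Phi(L_n)-\Phi(P)\|>10t\text{ for some }n\in\mathcal T_N\}\le MA\Big(1+\frac2\beta+\frac2{\beta^2}\Big)e^{-\beta N}. \tag{3.9}$$

*For iid sampling and the power rule with $1<p\le2$, the bound also holds with $A=2$ and*

$$\beta=\frac3{10}\Big(\frac{t^p}{\max\{B,P\kappa^p\}}\Big)^{1/(p-1)}.$$

**Proof.** By (2.5), inequality (3.8) holds with $K=1$ for all $s$ beyond some $S$. Since $\psi$ is nondecreasing and unbounded, a larger $K$ also covers $1\le s\le S$.

For $n\ge N$ put $K_n=K(n/N)^{1/4}$. For $h\in\mathcal H$ let $h_n=\max\{-K_n,\min\{h,K_n\}\}$. Then

$$|h-h_n|\le\kappa\mathbf 1_{\{\kappa>K_n\}}\le w/\psi(K_n).$$

By (3.8), $P|h-h_n|\le t$. If $n\in\mathcal T_N$, then (2.6) and (3.8) also give $L_n|h-h_n|\le t$.

Suppose that $n\in\mathcal T_N$ and $\|\Phi(L_n)-\Phi(P)\|>10t$. By Lemma 2.1, some $h\in\mathcal H$ has $|L_nh-Ph|>3t$, and hence $|L_nh_n-Ph_n|>t$. Each $h_n$ is a deterministic function bounded by $K_n$. Assumption 3.1 therefore yields

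$$\mathrm{Prob}\{n\in\mathcal T_N,\ \|\Phi(L_n)-\Phi(P)\|>10t\}\le MAe^{-ant^2/(4K_n^2)}=MAe^{-\beta\sqrt{nN}}. \tag{3.10}$$

Now (3.9) follows from

$$\sum_{n\ge N}e^{-\beta\sqrt{nN}}\le e^{-\beta N}+\int_N^\infty e^{-\beta\sqrt{yN}}dy=\Big(1+\frac2\beta+\frac2{\beta^2N}\Big)e^{-\beta N}.$$

For the last assertion take $K^{p-1}=\max\{B,P\kappa^p\}/t$, which satisfies (3.8). Then $Ph_n^2\le K_n^{2-p}P\kappa^p\le tK_n$ and $|h_n-Ph_n|\le2K_n$. Bernstein's inequality gives

$$\mathrm{Prob}\{|L_nh_n-Ph_n|>t\}\le2e^{-3nt/(10K_n)}.$$

Since $n/K_n\ge\sqrt{nN}/K$, the final bound in (3.10) holds with $\beta=3t/(10K)$. ∎

To pass from profiles to solutions we use a standard stability argument, which needs no penalization.

**Lemma 3.1** *Let Assumption 2.1 hold, let $Q$ be stable and let $\epsilon>0$. There is $\Delta>0$ such that, if $\|\pi-\Phi(Q)\|\le\Delta$, then (2.4) is feasible and all its solutions satisfy $d(x,X^*(Q))<\epsilon$.*

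**Proof.** Let $\pi^j\to\Phi(Q)$. Any point $y$ that is strictly feasible for $\Phi(Q)$ is feasible for $\pi^j$ when $j$ is large. These problems therefore have solutions; let $x^j$ be any of them. A cluster point of $(x^j)$ is feasible for $\Phi(Q)$, and its objective value is at most that of every such $y$. By stability it belongs to $X^*(Q)$. Compactness of $X$ completes the proof. ∎

Let $\mathcal B_\epsilon$ be the set of profiles whose problem is infeasible or has a solution with $d(x,X^*)\ge\epsilon$. Membership means that the optimal value over $\{x\in X:d(x,X^*)\ge\epsilon\}$ is at most that over $X$, with value $+\infty$ for an infeasible problem. Both values are lower semicontinuous in $\pi$, so $\mathcal B_\epsilon$ is a Borel set. We say that SAA *fails at $n$* if $\Phi(L_n)\in\mathcal B_\epsilon$.

**Theorem 3.2** *Let Assumptions 2.1, 2.2 and 3.1 hold, and let $P\in\mathcal P_w$. For every $\epsilon>0$ there are $c(\epsilon),\beta(\epsilon)>0$ such that, for every $N$,*

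$$\mathrm{Prob}\{\text{SAA fails at some }n\text{ with }n/C(L_n)\ge N\}\le c(\epsilon)e^{-\beta(\epsilon)N}. \tag{3.11}$$

*In particular this bounds the probability of failure at $\tau_N$, where $\tau_N/N\to C(P)$ w.p.1. For iid sampling, that probability is at most $c(\epsilon)\exp(-\beta'(\epsilon)\mathbb E\tau_N)$ for some $\beta'(\epsilon)>0$.*

**Proof.** Take $\Delta$ from Lemma 3.1 with $Q=P$, and apply Theorem 3.1 with $t=\min\{1,\Delta/10\}$. The remaining claims follow from Proposition 2.1. ∎

If $w\le b(1)$ on $\Xi$, the effective size is $n$ and (3.11) gives (1.3). With the logarithmic rule, the only tail condition is $\mathbb E[\kappa\log\kappa]<\infty$.

**Remark 3.1** If a single tolerance $t$ is fixed in advance, $P\kappa<\infty$ suffices. Replace $\mathcal T_N$ by the set of $n\ge N$ with $L_n[\kappa\mathbf 1_{\{\kappa>(n/N)^{1/4}\}}]\le t$. The proof of (3.9) then applies for this $t$, with any $K\ge1$ such that $P[\kappa\mathbf 1_{\{\kappa>K\}}]\le t$. By the ergodic theorem, the first such $n$ is $O(N)$ w.p.1.

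We now turn to the exact exponent. For the rest of this section the sampling is iid. Define

$$J(Q)=C(Q)\,\mathrm{KL}(Q\|P),\qquad J(\mathcal A)=\inf\{J(Q):Q\in\mathcal P_w,\ \Phi(Q)\in\mathcal A\},$$

with $\inf\emptyset=\infty$. Our lower bounds use the classical change of measure of Wald [23] and Bahadur [1].

**Lemma 3.2** *Let $\mathrm{KL}(Q\|P)<\infty$. Let $\nu$ be a stopping time, finite w.p.1 under $P$, with $\mathbb E_Q\nu<\infty$. For every event $E$ determined by the observations up to $\nu$,*

$$\mathrm{Prob}_Q(E)\log\frac1{\mathrm{Prob}(E)}\le\mathbb E_Q[\nu]\,\mathrm{KL}(Q\|P)+\log2.$$

**Proof.** Let $Z=\sum_{i\le\nu}\log\frac{dQ}{dP}(\xi^i)$. Wald's identity gives $\mathbb E_QZ=\mathbb E_Q[\nu]\,\mathrm{KL}(Q\|P)$. Put $u=\mathrm{Prob}_Q(E)$. Since $\mathrm{Prob}(E)\ge\mathbb E_Q[e^{-Z};E]$, Jensen's inequality gives

$$\mathbb E_Q[Z;E]\ge u\log(u/\mathrm{Prob}(E)).$$

In the same way, $\mathbb E_Q[Z;E^c]\ge(1-u)\log(1-u)$. Add the two inequalities. ∎

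**Proposition 3.1** *Let Assumption 2.1 hold, let $P\in\mathcal P_w$ and let the sampling be iid. For every Borel set $\mathcal A$ of profiles,*

$$\liminf_{N\to\infty}\frac1N\log\mathrm{Prob}\{\Phi(L_{\tau_N})\in\mathcal A\}\ge-J(\operatorname{int}\mathcal A), \tag{3.12}$$

$$\limsup_{N\to\infty}\frac1N\log\mathrm{Prob}\{\Phi(L_n)\in\mathcal A\text{ for some }n\in\mathcal T_N\}\le-J(\operatorname{cl}\mathcal A). \tag{3.13}$$

*Moreover, $\Phi(Q)\to\Phi(P)$ as $J(Q)\to0$.*

**Proof.** Let $J(Q)<\infty$ and $\Phi(Q)\in\operatorname{int}\mathcal A$. Theorem 3.1 and Proposition 2.1, applied to $Q$, give

$$\mathrm{Prob}_Q\{\Phi(L_{\tau_N})\in\mathcal A\}\to1,\qquad\mathbb E_Q\tau_N/N\to C(Q).$$

Lemma 3.2 now yields (3.12). Comparing (3.12) with (3.9) shows that $J(Q)\ge\beta$ whenever $\|\Phi(Q)-\Phi(P)\|>10t$. This proves the last assertion.

For (3.13) we may assume that $\Phi(P)\notin\operatorname{cl}\mathcal A$, since otherwise $J(\operatorname{cl}\mathcal A)=0$. Choose $t\le1$ such that $10t$ is less than the distance from $\Phi(P)$ to $\mathcal A$. Fix $\eta>0$, an integer $I\ge1$ and a finite $\rho\in[0,J(\operatorname{cl}\mathcal A)]$. Put $s_j=(1+\eta)^j$.

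By (3.10), the sizes $n>s_IN$ contribute at most $\exp(-\beta\sqrt{s_I}\,N+o(N))$. For the remaining sizes consider

$$\Gamma_j=\{Q:\ Qw\le b(s_j),\ \Phi(Q)\in\operatorname{cl}\mathcal A\},\qquad1\le j\le I.$$

We claim that $\Gamma_j$ is weakly closed. The set $\{Q:Qw\le b(s_j)\}$ is weakly closed because $w$ is continuous and nonnegative. On this set, truncating a continuous $h$ with $|h|\le\kappa$ at level $R$ changes $Qh$ by at most $b(s_j)/\psi(R)$. Hence $Q\mapsto Qh$ is weakly continuous there. By Lemma 2.1 so is $\Phi$, and the claim follows.

Every $Q\in\Gamma_j$ has $C(Q)\le s_j$, and therefore $\mathrm{KL}(Q\|P)\ge\rho/s_j$. Sanov's theorem [10, Section 6.2] states that, for weakly closed $\Gamma$,

$$\limsup_nn^{-1}\log\mathrm{Prob}\{L_n\in\Gamma\}\le-\inf_{Q\in\Gamma}\mathrm{KL}(Q\|P).$$

Let $s_{j-1}N\le n\le s_jN$. If $n\in\mathcal T_N$ and $\Phi(L_n)\in\mathcal A$, then $L_n\in\Gamma_j$. This has probability at most $\exp(-N\rho/(1+\eta)+o(N))$, uniformly in such $n$.

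There are $O(N)$ sizes $n\le s_IN$. The left side of (3.13) is therefore at most $-\min\{\beta\sqrt{s_I},\ \rho/(1+\eta)\}$. Let $I\to\infty$, then $\eta\downarrow0$, and finally $\rho\uparrow J(\operatorname{cl}\mathcal A)$. ∎

The factor $C(Q)$ is what removes the need for exponential moments. Under heavy tails, a law can move the profile at almost no cost in entropy by placing a little mass far out. Such a law has a large $C(Q)$, so the sample must imitate it for a long time.

By a *procedure* we mean a sequence $(\nu_N,\hat x_N)$. Here $\nu_N$ is a stopping time, finite w.p.1 under the laws considered, and $\hat x_N\in X$ is determined by the observations up to $\nu_N$. Put

$$\beta^-(\epsilon)=J(\operatorname{cl}\mathcal B_\epsilon),$$

$$\beta^+(\epsilon)=\inf\{J(Q):Q\in\mathcal P_w\text{ stable},\ d(x,X^*)>\epsilon\text{ for all }x\in X^*(Q)\}.$$

**Theorem 3.3** *Let Assumptions 2.1 and 2.2 hold, let $P\in\mathcal P_w$ and let the sampling be iid. Let $p_N(\epsilon)$ be the probability that SAA fails at $\tau_N$.*

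(i) *For every $\epsilon>0$,*

$$-\beta^+(\epsilon)\le\liminf_N\frac{\log p_N(\epsilon)}N\le\limsup_N\frac{\log p_N(\epsilon)}N\le-\beta^-(\epsilon)<0.$$

(ii) *Consider a procedure such that, under every stable $Q\in\mathcal P_w$, $d(\hat x_N,X^*(Q))\to0$ in probability and $\limsup\mathbb E_Q\nu_N/N\le C(Q)$. Then*

$$\liminf_N\frac1N\log\mathrm{Prob}\{d(\hat x_N,X^*)\ge\epsilon\}\ge-\beta^+(\epsilon).$$

(iii) *Let $r\in(0,\infty]$, and suppose that every $Q\in\mathcal P_w$ with $J(Q)<r$ is stable and has a unique solution. Then $\beta^+(\epsilon)=\beta^-(\epsilon)$ for all but countably many $\epsilon$ with $\beta^-(\epsilon)<r$.*

**Proof.** Part (i). By Lemma 3.1 and compactness of $X^*(Q)$, each $Q$ in the definition of $\beta^+(\epsilon)$ has $\Phi(Q)\in\operatorname{int}\mathcal B_\epsilon$. The same lemma gives $\Phi(P)\notin\operatorname{cl}\mathcal B_\epsilon$. Apply Proposition 3.1.

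Part (ii). For each such $Q$ with $J(Q)<\infty$, consistency gives $\mathrm{Prob}_Q\{d(\hat x_N,X^*)\ge\epsilon\}\to1$. Apply Lemma 3.2 and take the infimum over $Q$.

Part (iii). Let $\epsilon'>\epsilon$ and $\beta^-(\epsilon')<r$. Suppose that $J(Q)<r$ and $\Phi(Q)\in\operatorname{cl}\mathcal B_{\epsilon'}$. By Lemma 3.1, the unique solution under $Q$ is at distance at least $\epsilon'$ from $X^*$. Hence

$$\beta^-(\epsilon)\le\beta^+(\epsilon)\le\beta^-(\epsilon').$$

The function $\beta^-$ is nondecreasing, so it is right continuous outside a countable set. ∎

Finally we identify the exponent for small $\epsilon$. We need a differentiability hypothesis of the kind used in the delta method; compare [21].

**Assumption 3.2** *We have $X^*=\{x^*\}$, and there is a bounded linear map $D:C(X;\mathbb R^l)\to\mathbb R^q$ with the following property. For each $\eta>0$ there is $\rho>0$ such that, if $u=\Phi(Q)-\Phi(P)$ has $\|u\|\le\rho$, then $X^*(Q)$ is nonempty and all its points satisfy $\|x-x^*-Du\|\le\eta\|u\|$.*

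**Theorem 3.4** *Let Assumptions 2.1 and 3.2 hold and let the sampling be iid. Use the power rule with $p>2$ and $\gamma<1/4$, and suppose that $P\kappa^p<\infty$. Let $\sigma^2$ be the largest eigenvalue of the covariance matrix of $DF(\cdot,\xi)$, and assume $\sigma>0$. Then the upper and lower limits of $\log p_N(\epsilon)/\mathbb E\tau_N$ as $N\to\infty$ are both*

$$-(1+o(1))\frac{\epsilon^2}{2\sigma^2}\qquad(\epsilon\downarrow0).$$

The proof is in the appendix. This is the exponent suggested by the normal approximation to the linearized estimator. For convex problems, the procedure of [2] attains an exponent of this form at finite sample sizes, up to an unspecified constant factor. Theorem 3.4 is asymptotic, but it gives the sharp constant for SAA itself, without convexity or knowledge of $\sigma$.

## 4 Portfolio selection with taxation costs

Consider the model of [24, Section 4] with unit capital. Let $\xi\in[0,\infty)^k$ be the gross returns of the risky assets, let $r_0\ge0$ be the risk-free gross return, and let $X$ be the unit simplex in $\mathbb R^{k+1}$. The profits before and after tax are

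$$y(x,\xi)=x_0r_0+\sum_{i=1}^kx_i\xi_i-1,\qquad H(x,\xi)=y(x,\xi)-T(y(x,\xi)).$$

We assume that $T$ is continuous on $[-1,\infty)$ and grows at most linearly. This includes both the piecewise linear tax and the smooth tax of [24]. With target profit $d_0$, the problem is (1.1) with $f=H$ and $g=d_0-H$. Assumption 2.1 holds with $\kappa=c_0(1+\|\xi\|^2)$ for a suitable $c_0\ge1$.

Proposition 4.1 of [24] gives exponential convergence for bounded returns and the smooth tax. With the effective sample size, a logarithmic factor beyond finite variance is enough.

**Proposition 4.1** (i) *Let $\mathbb E[\|\xi\|^2\log(1+\|\xi\|)]<\infty$, and let Assumptions 2.2 and 3.1 hold. Then (3.11) holds with the logarithmic rule. If $T$ is convex, Assumption 2.2 holds whenever some portfolio has $\mathbb E H>d_0$.*

(ii) *Let $T=0$, let $P\in\mathcal P_w$ and let the sampling be iid. Suppose that $\xi$ has a positive definite covariance matrix and that some portfolio has $\mathbb EH>d_0$. Then the hypothesis of Theorem 3.3(iii) holds for some $r>0$. If, in addition, the active constraint gradients at $x^*$ are linearly independent and strict complementarity holds, then Assumption 3.2 holds after appending all $\xi_i$ and $\xi_i\xi_j$ to $F$.*

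**Proof.** Part (i). The moment condition gives $P\in\mathcal P_w$, so Theorem 3.2 applies. If $T$ is convex, then $g$ is convex in $x$. The segment from an optimal solution to a strictly feasible point then shows stability.

Part (ii). Append the stated components to $F$. By Proposition 3.1, if $J(Q)$ is small, the first two moments of $Q$ are close to those of $P$. The objective under $Q$ is then strictly convex on $X$, and a strictly feasible point persists. Thus $Q$ is stable and has a unique solution.

Under the additional conditions, the KKT system for the active constraints has a nonsingular Jacobian. By the implicit function theorem, the solution is a differentiable function of the first two moments near their true values. Its derivative defines $D$. ∎

Part (i) also covers returns computed from overlapping windows of iid daily returns, since these have a finite range of dependence.

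## 5 Examples

The first example shows that the tail issue arises even for normal data.

**Example 5.1** Consider the test problem of [24, Example 5.1]:

$$f=(x-\xi)^2+7\xi,\qquad g=0.5(x-\xi)^2+0.1\xi-20,\qquad X=[-10,10].$$

Here $P=\mathcal N(1,v)$ with $0<v\le1/4$, and $f^2$ has no exponential moment. Under a law with mean $\mu$ and central moments $m_2>0$ and $m_3$, the unconstrained minimizer of the variance is

$$\frac72+\mu+\frac{m_3}{2m_2}.$$

Under $P$ this equals $4.5$ and is strictly feasible.

Let $Q_z=(1-\eta)P+\eta\,\mathcal N(z,v)$ with $\eta=2v/z^3$. As $z\to\infty$, its moments $(\mu,m_2,m_3)$ tend to $(1,v,2v)$. The minimizer therefore tends to $5.5$ and remains strictly feasible. By convexity,

$$\mathrm{KL}(Q_z\|P)\le\eta(z-1)^2/(2v)\to0.$$

SAA is consistent under $Q_z$, by the law of large numbers and Lemmas 2.1 and 3.1. Lemma 3.2 with $\nu=n$ then shows that, for $0<\epsilon<1$,

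$$\frac1n\log\mathrm{Prob}\{|x^n-4.5|\ge\epsilon\}\to0.$$

So (1.3) is false for this problem. All moments of $\xi$ are finite, however, and (3.11) holds with any power rule and $\kappa=c_0(1+\xi^4)$.

The second example shows that the restrictions in Theorem 3.2 are not artifacts of SAA. Let

$$X=[0,1],\qquad f=x\xi_1+(1-x)\xi_2,\qquad g\equiv-1,\qquad\xi=(U_1,U_2\sqrt Y).$$

Here $U_1,U_2$ are fair signs, $Y\ge0$, and the three variables are independent. The solution is $x^*=\mathbb EY/(1+\mathbb EY)$, and $\kappa=1+\|\xi\|^2$ is an envelope. The relative entropy between two such laws of $\xi$ equals that between the laws of $Y$.

**Proposition 5.1** *Consider this problem with iid sampling.*

(i) *Let a procedure be consistent whenever $Y$ is bounded. Suppose that, under $P$, $\mathbb EY<\infty$ and $\mathbb Ee^{\lambda Y}=\infty$ for all $\lambda>0$. Then, for $0<\epsilon<1-x^*$ and every integer $C\ge1$,*

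$$\frac1N\log\mathrm{Prob}\{\nu_N>CN\ \text{ or }\ |\hat x_N-x^*|\ge\epsilon\}\to0.$$

*If $\limsup\mathbb E_Q\nu_N/N\le C$ for all laws $Q$ with $Y$ bounded, the same holds for the event $\{|\hat x_N-x^*|\ge\epsilon\}$ alone.*

(ii) *No procedure has both of the following properties under every law with $\mathbb EY<\infty$: the sequence $\nu_N/N$ is bounded in probability, and $\mathrm{Prob}\{|\hat x_N-x^*|\ge\epsilon\}$ decays exponentially in $N$ for every $\epsilon>0$.*

**Proof.** Part (i). Let $\mu$ be the law of $Y$. Since $Y$ has no exponential moment, there are powers of two $z\to\infty$ along which $z^{-1}\log\mu([z,2z))\to0$. Choose $R$ with $R/(1+R)>x^*+\epsilon$, and for large such $z$ put

$$\mu^z=(1-R/z)\,\mu(\cdot\mid[0,z))+(R/z)\,\mu(\cdot\mid[z,2z)).$$

This law has bounded support and mean at least $R$. By convexity,

$$\mathrm{KL}(\mu^z\|\mu)\le-\log\mu([0,z))-(R/z)\log\mu([z,2z))\to0.$$

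Under $\mu^z$, both events in the statement have probability tending to one. The first is determined by the first $CN$ observations, and the second by the observations up to $\nu_N$. Apply Lemma 3.2 with these two stopping times, and let $z\to\infty$.

Part (ii). We use a Baire category argument, in the spirit of [9]. Suppose that such a procedure exists. The laws on $\{1,2,\dots\}$ with finite mean form a complete metric space under the distance $\sum_yy|\mu_y-\mu'_y|$. For each integer $C\ge1$ consider the set

$$\{\mu:\ \mathrm{Prob}_\mu\{\nu_N\le CN\}\ge1/2\text{ for all }N\}.$$

It is closed, because each event involves finitely many observations. These sets cover the space, so one of them has an interior point $\mu$. Mixing in a small multiple of the law proportional to $y^{-3}$, we may assume that $\mu_y\ge cy^{-3}$ for some $c>0$ and all $y$.

Choose $r\in(0,1)$ such that the closed ball of radius $2r$ about $\mu$ lies in this set. For integers $z$ put

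$$\mu^z=(1-r/z)\mu+(r/z)\delta_z.$$

For large $z$, this law lies in the ball and its mean exceeds that of $\mu$ by at least $r/2$. Its solution is therefore at distance at least $2\epsilon$ from the solution $x^*$ under $\mu$, for some $\epsilon>0$ independent of $z$. Moreover,

$$\mathrm{KL}(\mu^z\|\mu)\le(r/z)\log(z^3/c)\to0.$$

Under $\mu^z$, the event $E_N=\{\nu_N\le CN,\ |\hat x_N-x^*|\ge\epsilon\}$ has probability at least $1/3$ for large $N$. Lemma 3.2 with $\nu=CN$ gives

$$\liminf_NN^{-1}\log\mathrm{Prob}_\mu(E_N)\ge-3C\,\mathrm{KL}(\mu^z\|\mu).$$

Letting $z\to\infty$ contradicts exponential decay under $\mu$. ∎

By (i), an exponentially convergent procedure cannot have a deterministic sample size, or a cost factor bounded over all laws. By (ii), the factor $\psi$ in Theorem 3.2 cannot be omitted, although it may grow as slowly as one likes.

## Appendix

**Proof of Theorem 3.4.** Write $u=\Phi(Q)-\Phi(P)$ and $\kappa_2=(P\kappa^2)^{1/2}$. For a linear functional $\ell$ on $C(X;\mathbb R^l)$ of norm at most one, put

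$$h(\xi)=\ell\big(F(\cdot,\xi)-\Phi(P)\big).$$

Then $Ph=0$, $Qh=\ell(u)$, $Ph^2\le\kappa_2^2$ and $|h|\le(1+P\kappa)\kappa$.

*Step 1: an entropy inequality.* We use the inequality $e^{y-y^2/6}\le1+y+y^2/3$ from [8]. It holds for all real $y$, because the difference of the logarithms of its right and left sides vanishes at zero and has derivative $y^3/(9+9y+3y^2)$.

For real $\lambda$, the variational formula for relative entropy then gives

$$\lambda Qh-\frac{\lambda^2}6Qh^2\le\mathrm{KL}(Q\|P)+\log Pe^{\lambda h-\lambda^2h^2/6}\le\mathrm{KL}(Q\|P)+\frac{\lambda^2}3Ph^2.$$

Optimizing over $\lambda$, we obtain

$$\ell(u)^2\le2J(Q)\,\frac{Qh^2+2Ph^2}{3C(Q)}. \tag{A.1}$$

We claim that, uniformly in $\ell$,

$$\ell(u)^2\le2J(Q)\Big(\frac{Ph^2}{C(P)}+o(1)\Big)\qquad\text{as }J(Q)\to0. \tag{A.2}$$

Let $J(Q_j)\to0$. By Pinsker's inequality, $Q_j\to P$ in total variation. Hence $\liminf Q_jw\ge Pw$, and so $\liminf C(Q_j)\ge C(P)$. After passing to a subsequence, there are two cases.

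If $C(Q_j)$ is bounded, so is $Q_j\kappa^p$. Since $p>2$, truncation gives $\int\kappa^2\,d|Q_j-P|\to0$. Thus $Q_jh^2\to Ph^2$ uniformly in $\ell$.

If $C(Q_j)\to\infty$, then $Q_j\kappa^2\le Q_j\kappa^p\le BC(Q_j)^\gamma$. The fraction in (A.1) then tends to zero uniformly in $\ell$. In both cases (A.2) follows.

*Step 2: the upper bound.* Fix a small $\eta>0$ and take $\rho$ from Assumption 3.2. For $\epsilon\le\eta\rho$, failure implies that the empirical profile belongs to the closed set

$$\mathcal A_1=\{\Phi(P)+u:\ \|Du\|+\eta\|u\|\ge\epsilon\}.$$

Apply (A.2) to the functionals $e^TD/\|D\|$, where $e$ is a unit vector, and to a functional with $\ell(u)=\|u\|$. As $J(Q)\to0$, this gives

$$\|Du\|+\eta\|u\|\le\sqrt{2J(Q)/C(P)}\ \big(\sigma+\eta\kappa_2+o(1)\big).$$

Consequently, as $\epsilon\downarrow0$,

$$J(\mathcal A_1)\ge(1-o(1))\frac{C(P)\epsilon^2}{2(\sigma+\eta\kappa_2)^2}.$$

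*Step 3: the lower bound.* Failure occurs whenever the empirical profile belongs to the open set

$$\mathcal A_2=\{\Phi(P)+u:\ \|u\|<\rho,\ \|Du\|-\eta\|u\|>\epsilon\}.$$

Bounded functions are dense in $L^2(P)$. So there is a bounded $\zeta$ with $P\zeta=0$ and $P\zeta^2=1$ such that $v=P[\zeta F]$ satisfies $\|Dv\|>\sigma-\eta$. The Cauchy–Schwarz inequality gives $\|v\|\le\kappa_2$.

Put $\theta=\epsilon/(\sigma-\eta-\eta\kappa_2)$ and $Q=(1+\theta\zeta)P$. For small $\epsilon$ this is a law in $\mathcal P_w$, and $\Phi(Q)=\Phi(P)+\theta v$ lies in $\mathcal A_2$. Moreover, $C(Q)\to C(P)$ and $\mathrm{KL}(Q\|P)=(1+o(1))\theta^2/2$. Hence

$$J(\mathcal A_2)\le(1+o(1))\frac{C(P)\epsilon^2}{2(\sigma-\eta-\eta\kappa_2)^2}.$$

Apply (3.13) to $\mathcal A_1$ and (3.12) to $\mathcal A_2$, and use $\mathbb E\tau_N/N\to C(P)$. Letting $\epsilon\downarrow0$ and then $\eta\downarrow0$ completes the proof. ∎
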